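# When ramp limits rule out compact formulations for storage devices

Claude

*Autonomous unpublished manuscript*

We study a single storage device with mutually exclusive pumping and generating modes, state-of-charge limits, round trip efficiency less than one, no inflows, and a ramp limit on its net power. Its parameters are rational and time-invariant. Provided that it can store enough to generate for twelve intervals at a level equal to its ramp limit, we determine exactly when the convex hull of its schedules has a formulation of polynomial size. The deciding question is whether the ramp limit couples the pumping level to the generating level when the device reverses. If it does not, there is a polynomial algorithm and a polynomial-size linear formulation. If it does, then for that one fixed device linear optimization is strongly NP-hard, every exact linear formulation over $T$ intervals has size $2^{\Omega(\sqrt T/\log T)}$, and no exact semidefinite formulation has polynomial size. For a battery with zero minimum levels, any ramp limit that can bind, and sufficiently large capacity, profit maximization is strongly NP-hard even when the only input is a sequence of prices of unrestricted sign.

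*Key words:* Energy storage, ramp limits, convex hull, extended formulations, computational complexity

## 1. Introduction

Tight unit commitment models are built from the convex hulls of the feasible regions of individual resources. Baldick, Chen, and Huang [1] pursue this program for pumped storage hydroelectricity (PSH). They tighten the state-of-charge (SOC) constraints and show that fractional vertices remain. They attribute the difficulty to the combination of mutually exclusive modes, SOC limits, and losses, and suggest that the convex hull has no compact representation [1, Section 4.4]. They leave ramp limits for future work.

Once additional variables are allowed, those three features are not an obstruction: with time-invariant limits, the model has a formulation of polynomial size [2]. So does a thermal generator with ramp limits [8, 9]. One might therefore expect the same of a ramp-limited storage device. This paper shows that the answer depends on what happens at a reversal between pumping and generating.

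Let the pumping range be $[\underline p,\overline p]$, the generating range be $[\underline g,\overline g]$, and the ramp limit on net power be $R$. Define

$$\epsilon=\min\{\overline p-\underline p,\ \ \overline g-\underline g,\ \ R-\underline p-\underline g,\ \ \overline p+\overline g-R\}. \tag{1}$$

Let $\overline s$ be the usable capacity and $\beta$ the SOC consumed per unit of generation. For a lossy device with rational, time-invariant parameters and no inflows, we prove three results.

- If $\epsilon\le0$, there is a polynomial algorithm and a polynomial-size formulation of the convex hull (Theorem 1). This covers every PSH with a fixed-power pump.
- If $\epsilon>0$ and $\overline s\ge12\beta R$, then linear optimization is strongly NP-hard, and the convex hull has no linear or semidefinite formulation of polynomial size (Theorem 2 and Corollary 2). This is the main result. It holds for every such device, with its parameters held fixed, and the size bounds need no complexity assumption.
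- If $\underline p=\underline g=0$, $R<\overline p+\overline g$, and $\overline s$ is sufficiently large, then hardness persists when the objective is just the profit at given prices of unrestricted sign (Theorem 3).

The mechanism is that a device reversing repeatedly at its ramp limit can multiply a small deviation in its SOC by a rational factor. Suitable objectives force any chosen sequence of these multiplications. The SOC then serves as a memory of unbounded length, although its range is fixed.

Section 2 surveys the literature and Section 3 defines the model. Section 4 treats the tractable case through its vertices, and Section 5 treats the intractable case through its faces. Section 6 considers profit maximization, Section 7 gives examples, and Section 8 concludes.

## 2. Literature survey

### 2.1. Unit commitment with ramp limits

Frangioni and Gentile [6] solve the ramp-limited single-generator problem in polynomial time. Polynomial-size formulations of its convex hull appear in [8, 9]. These results use the fact that a shut-down separates one production run from the next. In a storage device the SOC carries information between runs.

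### 2.2. Storage models

The tightened SOC inequalities of [1] also appear in the single-interval convex hulls of Pozo [14] and Elgersma et al. [3]. Morales [13] studies multi-interval valid inequalities. Conditions for exactness of the continuous relaxation are given in [1, 15].

Bansal and Günlük [2] treat storage without ramp limits as a warehouse problem. They obtain polynomial algorithms and formulations for time-invariant bounds, and NP-hardness when time-varying bounds are part of the input.

Qu et al. [16] give a polynomial interval-based model for PSH. Yang, Pan, and Hesamzadeh [18] note that its arc costs are not conditioned on the incoming and outgoing reservoir levels. They give an exact convex hull of possibly exponential size, together with a grid approximation. Their model differs from ours in having inflows and in limiting the ramp of the turbine alone.

We know of no earlier hardness result or superpolynomial size bound for a single fixed device with time-invariant data. Our tractable case adapts the regeneration argument of Florian and Klein [5], versions of which appear in [1, 2], and the usual passage from a dynamic program to a formulation [12].

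### 2.3. Lower bounds on formulations

A *linear formulation* of a polytope represents it as an affine image of a polyhedron, and its size is the number of inequalities. A *semidefinite formulation* uses an affine section of the positive semidefinite cone, and its size is the order of the matrix. In both cases, the minimum size cannot increase on passing to a face or an affine image. We use this fact, as in [4], to transfer two known bounds:

- There are bounded-degree graphs on $n$ nodes whose stable set polytopes require linear formulations of size $2^{\Omega(n/\log n)}$ [7, Theorem 1 and the remark following it].
- There are graphs on $n$ nodes whose stable set polytopes require semidefinite formulations of size $2^{\Omega(n^{1/13})}$ [11, Corollary 1.2].

The general idea of computing with the digits of a real state comes from the study of piecewise affine dynamical systems [10].

## 3. Definitions and assumptions

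### 3.1. Feasible operating region

We follow the notation of [1], measuring the SOC from its lower limit. In interval $t=1,\dots,T$, the device pumps $p_t$ and generates $g_t$, with commitment variables $u_t$ and $v_t$. Its *level* is $x_t=p_t-g_t$, with $x_0=0$. The constraints are

$$\underline pu_t\le p_t\le\overline pu_t,\quad \underline gv_t\le g_t\le\overline gv_t,\quad u_t+v_t\le1,\quad u_t,v_t\in\{0,1\}, \tag{2}$$

$$s_t=s_{t-1}+\alpha p_t-\beta g_t,\qquad 0\le s_t\le\overline s, \tag{3}$$

$$|x_t-x_{t-1}|\le R. \tag{4}$$

Let $\mathbb S_T$ be the set of $(p,g,u,v)$ satisfying (2)–(4). It is a finite union of polytopes. An interval with $u_t=v_t=0$ is *idle*. If $R\ge\overline p+\overline g$, then (4) is redundant and $\mathbb S_T$ is the feasible region of [1].

We make the following assumption throughout.

**Assumption 1.** All parameters are rational, $0<\alpha<\beta$, $0\le\underline p\le\overline p$, $0\le\underline g\le\overline g$, $0\le s_0\le\overline s$, and $\overline p,\overline g,R>0$.

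A *device* is a choice of all these parameters. In the hardness results the device is fixed, and constants may depend on it.

### 3.2. Reversals

A *reversal* is a pair of consecutive intervals, one in pumping mode and the other in generating mode. The pairs of powers allowed at a reversal form the set

$$\mathbb B=\{(p,g)\in[\underline p,\overline p]\times[\underline g,\overline g]\mid p+g\le R\}.$$

If $\epsilon\le0$, then inspection of the four terms in (1) shows that $\mathbb B$ is empty or is a box, that is, a product of closed intervals.

If $\epsilon>0$, put $\hat p=\min\{\overline p,R\}$ and $\hat g=\min\{\overline g,R\}$. The device can reverse between pumping $q$ and generating $R-q$ exactly when $q$ belongs to

$$J=\big[\max\{\underline p,R-\hat g\},\ \min\{\hat p,R-\underline g\}\big]\subseteq[0,R]. \tag{5}$$

The length of this interval is $|J|=\epsilon$.

### 3.3. Optimization formulations

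*Linear optimization* means maximizing a given linear function of $(p,g,u,v)$ over $\mathbb S_T$. *Profit maximization* is the special case

$$\max\Big\{\sum_{t=1}^Tc_t(g_t-p_t)\ \Big|\ (p,g,u,v)\in\mathbb S_T\Big\}. \tag{6}$$

This is problem (24) of [1] with the ramp limit added and with zero value for the final SOC.

## 4. Vertex structure

**Lemma 1.** *Let $k\ge1$ be an integer, and let*

$$B=\{0,\pm\underline p,\pm\overline p,\pm\underline g,\pm\overline g\}+(R/k)\{-k,\dots,k\}.$$

*At reversals, replace (4) by the requirement that the pair of powers lie in a given union of at most $k$ boxes with endpoints in $B$. The convex hull of the resulting region has a linear formulation of size $(kT)^{O(1)}$, with an absolute exponent. The formulation can be constructed, and a linear objective optimized, in time polynomial in $k$, $T$, and the encoding length of the data.*

*Proof.* Fix the modes and one box at each reversal. This leaves a polytope in $x$ with three types of constraint: bounds from $B$ on individual levels, ramp limits between consecutive intervals in the same mode, and SOC limits. Consider a vertex.

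A *block* is a maximal run of intervals in the same non-idle mode that are joined by binding ramp limits. It is *free* if no bound on a level is binding in it. Outside the free blocks, all levels belong to $B+R\{-T,\dots,T\}$.

Divide the horizon into *epochs* by cutting after each $t$ with $s_t\in\{0,\overline s\}$. The SOC is strictly monotone in a free block, so each free block lies in one epoch. Adding a small constant of either sign to all levels in a free block preserves the bounds and ramp limits.

Two free blocks in one epoch could therefore be perturbed in both directions with cancelling effects on the SOC. A free block in a last epoch that does not end at a limit could be perturbed alone. Neither is possible at a vertex.

Consequently, except in the interior of a free block, each SOC equals $s_0$, $0$, or $\overline s$, plus or minus a sum of changes from intervals outside free blocks. It is thus an integer combination, with coefficients $O(kT^2)$, of the twelve numbers

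$$s_0,\quad\overline s,\quad\alpha b,\quad\beta b,\qquad b\in\{\underline p,\overline p,\underline g,\overline g,R/k\}.$$

Suppose that a free pumping block of length $n$ takes the SOC from $s$ to $s'$. Each of its levels has the form $((s'-s)/\alpha+jR)/n$ for an integer $|j|\le T^2$. If its first level is $x$, each SOC in it has the form $s+\alpha(ix+jR)$, with integers $0\le i\le T$ and $|j|\le T^2$. Generating blocks are analogous. Hence all levels and SOCs at all vertices belong to an explicit set of size $(kT)^{O(1)}$.

Form a layered network whose nodes record the time, the mode, and a level and an SOC from this set. Its arcs are the feasible transitions. Every path from the initial state to the last layer is a feasible schedule, and every vertex of the convex hull is such a path. The convex hull is therefore a linear image of the unit flow polytope, and optimization is a longest path problem. Q.E.D.

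**Theorem 1.** *If $\epsilon\le0$, then $\operatorname{conv}\mathbb S_T$ has a linear formulation of size $T^{O(1)}$, and linear optimization over $\mathbb S_T$ takes polynomial time.*

*Proof.* Apply Lemma 1 with $k=1$ to the set $\mathbb B$. Q.E.D.

**Corollary 1.** *For any device and any integer $k\ge1$, there is a set containing $\mathbb S_T$ whose convex hull has a linear formulation of size $(kT)^{O(1)}$, and whose schedules satisfy (2)–(4) except that the ramp limit may be exceeded by $R/k$ at reversals.*

*Proof.* Use the boxes $[0,iR/k]\times[0,(k+1-i)R/k]$ for $i=1,\dots,k$. They cover $\mathbb B$ and satisfy $p+g\le R+R/k$. Q.E.D.

## 5. Face structure

Throughout this section, $\epsilon>0$ and $\overline s\ge12\beta R$. We build faces of $\operatorname{conv}\mathbb S_T$ from short pieces that translate the SOC, multiply its deviation from a reference, or make a binary choice.

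### 5.1. Gadgets

Let $\mathbb L_n$ be the set of $n$-interval schedules satisfying (2)–(4), with any initial SOC in $[0,\overline s]$ and with no ramp limit into the first interval. A *penalty* is a rational affine function of $(p,g,u,v)$ that is non-negative on $\mathbb L_n$. It does not involve the initial SOC. A *gadget* is the zero set of a penalty in $\mathbb L_n$.

**Lemma 2.** *Let $f$ be a penalty, and let $f'$ be a rational affine function of $(p,g,u,v)$ that is non-negative on its gadget. For all large integers $M$, the function $Mf+f'$ is a penalty with zero set $\{f=f'=0\}$.*

*Proof.* The set $\mathbb L_n$ is a finite union of polytopes. Choose $M$ so that $Mf+f'>0$ at each of their vertices where $f>0$. The conclusion then holds at every vertex and extends to convex combinations. Q.E.D.

We may therefore define a gadget by successively imposing equality in inequalities, each of which is valid given the preceding ones. In particular, we may fix modes and make power or ramp limits bind. We may also impose the pair of conditions $s_t=\overline s$ and $s_{t'}=0$, by equality in $s_t-s_{t'}\le\overline s$.

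All gadgets in this section begin and end with an idle interval, which we omit when listing levels. They can be concatenated in any order, and the penalty of a concatenation is the sum of the penalties.

### 5.2. Translations

A *switch* is one of the following gadgets, each of which has two outcomes:

1. For $q\in\{\underline p,\hat p\}$, the level is $0$ or $q$.
2. For $q\in\{\underline g,\hat g\}$, the level is $0$ or $-q$.
3. For $q\in J\cap\{\underline p,\hat p\}$, the levels are $(0,-\hat g)$ or $(q,q-R)$.
4. For $q\in J$ with $R-q\in\{\underline g,\hat g\}$, the levels are $(0,\hat p)$ or $(q-R,q)$.

For the first type, impose $v_1=0$ and equality in $p_1\ge\underline pu_1$ or $p_1\le\hat pu_1$. For the third, also impose $v_2=1$ and then equality in

$$g_2\le\hat g(1-u_1)+(R-q)u_1.$$

The other two types are symmetric. In each case one commitment variable identifies the outcome. Fixing it gives a gadget that we call a *pulse*. During a pulse, the SOC stays within $\beta R$ of its initial value. The *gap* of a switch is the difference between the SOC changes of its two outcomes.

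The SOC changes of the pulses generate a group $\delta\mathbb Z$ with $\delta>0$. They are rational and include both signs, so every element of this group is a sum of such changes.

For each endpoint $q$ of $J$, formula (5) shows that one of $\alpha q$ and $\beta(R-q)$ is the gap of a switch of type 1 or 2. A pulse of type 3 or 4 changes the SOC by their difference. Both therefore belong to $\delta\mathbb Z$, and so do $\alpha\epsilon$ and $\beta\epsilon$. Writing $h=\beta\epsilon$ and using $\alpha<\beta$, we obtain

$$\delta\le\alpha\epsilon,\qquad 2\delta\le h\le\beta R. \tag{7}$$

Moreover, $h$ is a signed sum of at most four gaps. Indeed, at each endpoint, $\beta(R-q)$ is either a gap of type 2 or equals $\alpha q+\beta\hat g$ minus a gap of type 3. If the second case occurs at both endpoints, the terms $\beta\hat g$ cancel in the difference.

**Lemma 3.** *Let $\tau\in\delta\mathbb Z$, and let $I$ and $I+\tau$ be closed subintervals of $[0,\overline s]$ of length at most $2\beta R$. Some concatenation of boundedly many pulses changes the SOC by $\tau$ and is feasible from every initial SOC in $I$.*

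*Proof.* Call a translate of $I$ *central* if its midpoint is within $\beta R$ of $\overline s/2$. Every pulse is feasible from a central translate. Repeating the pulse $\hat p$ or $-\hat g$ moves $I$ monotonically to a central translate $I_1$. In the same way, $I+\tau$ can be reached from a central translate $I_2$.

The displacement from $I_1$ to $I_2$ is one of finitely many elements of $\delta\mathbb Z$. Write it as a sum of non-zero pulse changes. While both signs remain, use a positive change if the midpoint is below $\overline s/2$, and a negative change otherwise. The remaining changes lead monotonically to $I_2$. All intermediate translates are central. Q.E.D.

We call such a concatenation a *translation*.

### 5.3. Multipliers

**Lemma 4.** *For $m,k\in\{9,10,11\}$, there is a gadget in which the final SOC equals $k/m$ times the initial SOC plus a constant. Its feasible initial SOCs form a closed interval with rational endpoints and length at least $9h/8+\delta$.*

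*Proof.* Pumping $q$ and generating $R-q$ changes the SOC by

$$\Delta(q)=(\alpha+\beta)q-\beta R.$$

Let $J^+$ and $J^-$ be the parts of $J$ on which $\Delta\ge0$ and $\Delta\le0$, respectively. We give a construction for each. In both, the modes are fixed and each alternating sequence is enforced by binding ramp limits. Exponents denote repetition.

The *rising* construction is

$$(q-R,\,q)^m,\ q-R;\qquad\text{a translation by }\tau;\qquad q'-R,\ (q',\,q'-R)^k.$$

We require the SOC to equal $\overline s$ after the last level $q$, and to equal $0$ after the first level $q'-R$. Every schedule in the gadget then satisfies

$$s^{\rm in}=\overline s-m\Delta(q),\qquad q+q'=2R-(\overline s+\tau)/\beta,\qquad s^{\rm out}=k\Delta(q').$$

These equations give the slope $k/m$. Both alternating sequences are feasible whenever $q,q'\in J^+$: each stays on the correct side of the limit it touches, and within $12\beta R$ of that limit.

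Choose $\tau\in\delta\mathbb Z$ so that $q+q'$ is within $\delta/(2\beta)$ of twice the midpoint of $J^+$. The values of $q$ for which $q,q'\in J^+$ form an interval $J'$ with

$$|J'|\ge|J^+|-\delta/(2\beta). \tag{8}$$

Lemma 3 supplies one translation that is feasible for all $q\in J'$.

The *falling* construction is

$$(q,\,q-R)^m,\ q;\qquad\text{a translation by }\tau;\qquad q',\ (q'-R,\,q')^k.$$

Here the SOC equals $0$ after the last level $q-R$, and equals $\overline s$ after the first level $q'$. Thus

$$s^{\rm in}=-m\Delta(q),\qquad q+q'=(\overline s-\tau)/\alpha,\qquad s^{\rm out}=\overline s+k\Delta(q').$$

The slope is again $k/m$. The same argument applied to $J^-$ gives feasibility on an interval $J'$ with

$$|J'|\ge|J^-|-\delta/(2\alpha). \tag{9}$$

By (7), the right-hand sides of (8) and (9) sum to at least $\epsilon-\epsilon/4-\epsilon/2=\epsilon/4$. One of the constructions therefore has $|J'|\ge\epsilon/8$. Its gadget is a rational polytope, so its initial SOCs form a closed interval with rational endpoints. The length of this interval is at least $9(\alpha+\beta)\epsilon/8\ge9h/8+\delta$. Q.E.D.

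We call this gadget a *multiplier*, and its interval of initial SOCs its *domain*.

### 5.4. The SOC as a register

Between gadgets, we write the SOC as $\nu+z$. The *reference* $\nu\in[0,\overline s]$ is a rational number computed during the construction. The *deviation* $z$ depends on the schedule, and always satisfies $|z|\le\overline s$.

Consider the following operations, where $w>0$ is a constant:

- *scale:* $z\mapsto rz$, where $r\in\{10/9,\ 9/10,\ 11/10,\ 10/11\}$;
- *shift:* $z\mapsto z+w$ or $z\mapsto z-w$;
- *choose:* $z\mapsto z+w\xi$, where the schedule selects $\xi\in\{0,1\}$.

We say that the device *has a register* if there are rational constants $\rho\ge3w>0$ and a set of *admissible* references with the following properties. An initial gadget leads from the initial state to an admissible reference with $z=0$. For each admissible reference and each operation, there is a gadget and a new admissible reference such that:

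1. Every schedule in the gadget obeys the rule of the operation. For a choice, $\xi$ is an affine function of the schedule.
2. Every transition allowed by the rule, with $|z|\le\rho$ both before and after, is realized by a schedule in the gadget.
3. The gadgets can be concatenated. They and the rational affine maps that update the reference come from a finite list, and are selected in polynomial time.

Two further operations follow from scaling. Let

$$\Gamma=\{(10/9)^i(11/10)^j\mid i,j\in\mathbb Z\}.$$

This group is dense in the positive reals, since the ratio of the logarithms of its generators is irrational. We can scale by an element of $\Gamma$ in $|i|+|j|$ operations. Applying the contracting factors first preserves property 2.

For $0<\sigma\le\rho$, a *test of tolerance $\sigma$* scales by a power $r$ of $10/9$ with $\rho/2<r\sigma\le\rho$, and then by $1/r$. It leaves $z$ unchanged and uses $O(1+\log(\rho/\sigma))$ operations. Since $|rz|\le\overline s$ in any feasible schedule,

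$$\text{every }|z|\le\sigma\text{ passes, and every }z\text{ that passes has }|z|\le K\sigma,\qquad K=2\overline s/\rho. \tag{10}$$

**Lemma 5.** *If $\epsilon>0$ and $\overline s\ge12\beta R$, the device has a register.*

*Proof.* Call $\nu$ admissible if $|\nu-\overline s/2|\le\delta$, and put $Z=[-h/16,\,17h/16]$. Lemma 3 provides the initial gadget. It also provides a translation at the end of each construction below, which makes the new reference admissible.

*Scaling and shifting.* The domain of a multiplier has length at least $|Z|+\delta$. We can therefore translate $\nu+Z$ into it, apply the multiplier, and take the image of the reference as the new reference. This implements scaling for all $z\in Z$. Scaling by $r\in\Gamma$ is then feasible whenever $z,rz\in Z$. Tests of tolerance at most $h/16$ are available, with constant $K_0=32\overline s/h$. A shift by any rational amount of magnitude at most $h$ is just a change of reference.

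*A raw choice.* Take a shortest list of switches, each with a designated base outcome, such that changing all their outcomes increases the final SOC by some $w_0\in(0,h]$. By Section 5.2, the list has at most four members.

Changing a non-empty proper subset of the outcomes alters the SOC by more than $h$ in magnitude. Otherwise that subset would give a shorter list, possibly after exchanging base outcomes, or, if its effect were zero, its complement would.

Concatenate these switches and let the reference follow the base outcomes. This gives $z\mapsto z+\omega$, where

$$\omega\in\{0,w_0\}\qquad\text{or}\qquad\omega\notin[-h,\,w_0+h]. \tag{11}$$

The values $0$ and $w_0$ occur only when none or all of the outcomes are changed. Both are feasible when $z,z+\omega\in Z$, since $\delta+17h/16+4\beta R<\overline s/2$.

*A filtered choice.* Suppose that $|z|\le h/16$. After a raw choice, the two desired outcomes lie in $Z_0=[-h/16,\,w_0+h/16]$. By (11), every other outcome is at distance more than $7h/8>\delta$ from $Z_0$.

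Now apply the multiplier with $m=k=9$ twice. Before the first application, translate $\nu+Z_0$ into the domain with its lower end within $\delta$ of the lower end of the domain. Before the second, do the same at the upper end. All of $Z_0$ passes, and all other outcomes are excluded. The result is $z\mapsto z+w_0\xi$, where $\xi$ is read from the commitment variable of the first switch.

*A small choice.* Put $\rho=w_0/(16K_0)$. Choose $r\in\Gamma$ with $0<(r-1)w_0\le\rho/3$, so that $1<r<2$. Perform the following steps:

1. a test of tolerance $\rho$, followed by a filtered choice;
2. scaling by $r$, a raw choice, and a shift by $-w_0$;
3. a test of tolerance $3\rho$, followed by scaling by $1/r$.

The first test forces $|z|\le K_0\rho\le h/16$, as the filtered choice requires. At the second test the deviation is

$$rz+(r-1)w_0\xi+\big[\omega-w_0(1-\xi)\big].$$

By (11), the bracket is either zero or at least $w_0$ in magnitude. The tests bound its magnitude by $3K_0\rho+2K_0\rho+\rho/3<w_0$, so it is zero. The final deviation is therefore $z+w\xi$, where $w=(1-1/r)w_0\le\rho/3$.

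Conversely, suppose that $|z|\le\rho$. Take either value of $\xi$ and set $\omega=w_0(1-\xi)$. The deviations between the listed operations are within $3\rho$ of $0$ or $w_0$, so they belong to $Z$, and both tests pass. Q.E.D.

### 5.5. Encoding a system of equations

A *partition system* is a set of equations in binary variables, each stating that the sum of at most three distinct variables equals one. We assume that every variable occurs. Its *size* is the total number of occurrences. Deciding whether such a system has a solution is NP-complete [17].

**Lemma 6.** *Suppose that the device has a register. Given a partition system of size $N$, one can construct in polynomial time a sequence of $O(N^2)$ operations, ending with a test, and an affine map that takes the schedules of this sequence onto the solutions of the system.*

*Proof.* We first arrange that each variable has a *class* in $\{0,1,2\}$, and that the variables in any equation have different classes. Replace each variable $y$ by $y^0,y^1,y^2,\bar y^1,\bar y^2$, with the superscript giving the class, and add the equations

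$$y^0+\bar y^2=1,\qquad y^1+\bar y^2=1,\qquad y^0+\bar y^1=1,\qquad y^2+\bar y^1=1.$$

These force $y^0=y^1=y^2$, so each original equation can use copies of different classes. The size remains $O(N)$.

*Weights.* With $K$ as in (10), put $\gamma=1/(10K)$ and $\eta=\gamma/(10K)$. Associate with class $\kappa$ the interval

$$W_\kappa=(1+\kappa\gamma,\ 1+\kappa\gamma+\eta).$$

An irrational rotation of the circle returns to any open arc with bounded gaps. Hence the integers $j$ for which $(10/9)^i(11/10)^j\in W_\kappa$ for some $i$ have bounded gaps. We can therefore find one weight in $\Gamma\cap W_\kappa$ for each occurrence of class $\kappa$, with all the exponents $j$ distinct and with $|i|,|j|=O(N)$. The weights have a common denominator $Q=2^{O(N)}$.

Sort the weights in each class and distribute them to its variables in consecutive groups. A variable $y$ with $d$ occurrences receives $\theta_{y,1},\dots,\theta_{y,d}$, with the second index read modulo $d$.

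*Operations.* Write $\zeta=z/w$. For a weight $\theta$, scaling by $1/\theta$, choosing, and scaling by $\theta$ gives $\zeta\mapsto\zeta+\theta\xi$. Inserting a shift by $-w$ after the choice gives $\zeta\mapsto\zeta-\theta\xi'$, where $\xi'$ is one minus the chosen bit. Both are realized whenever $|\zeta|\le2$ before and after. Using shifts, we can test $\zeta-1$ as well as $\zeta$. Tolerances below are in units of $w$.

Process the equations in turn. For an equation whose occurrences are the pairs $(y,i)$, meaning the $i$-th occurrence of $y$:

1. Add $\theta_{y,i}\xi_{y,i}$ for each occurrence.
2. Test $\zeta-1$ with tolerance $3\gamma$.
3. Subtract $\theta_{y,i+1}\xi'_{y,i}$ for each occurrence.
4. Test $\zeta$ with tolerance $3\eta$.

After the last equation, test $\zeta$ with tolerance $1/(2KQ)$. The total number of operations is $O(N^2)$. The references have polynomial encoding length, since each update is one of finitely many affine maps.

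*Every solution is realized.* Given a solution, take $\xi_{y,i}=\xi'_{y,i}=y$. After $i$ of its occurrences have been processed, a variable contributes $y(\theta_{y,1}-\theta_{y,i+1})$ to $\zeta$. The groups of weights in one class span disjoint subintervals of $W_\kappa$. Hence $|\zeta|\le3\eta$ between equations.

In each equation exactly one weight is added, after which $|\zeta-1|\le2\gamma+4\eta\le3\gamma$. At the end, $\zeta=0$. Thus all operations are realized and all tests pass.

*Every schedule gives a solution.* Before and after each equation, (10) gives $|\zeta|\le3K\eta=0.3\gamma$. At step 2 it gives $|\zeta-1|\le0.3$. The amount added in step 1 is therefore strictly between $0$ and $2$, so exactly one weight is added.

The amount subtracted in step 3 differs from this weight by at most $0.6\gamma$. It must also be a single weight. That weight has the same class, since weights of different classes differ by more than $\gamma-\eta>0.6\gamma$. Hence $\xi'_{y,i}=\xi_{y,i}$ for every occurrence.

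At the final test, therefore,

$$\zeta=\sum_{y,i}(\xi_{y,i}-\xi_{y,i-1})\,\theta_{y,i}.$$

This is a multiple of $1/Q$ of magnitude at most $1/(2Q)$, so it is zero. The coefficients belong to $\{0,\pm1\}$, and the weights have distinct 11-adic valuations, namely their exponents $j$. A non-empty sum of terms with distinct valuations cannot vanish, so every coefficient is zero.

All occurrences of each variable thus agree, and their common values solve the system. The required affine map reads off the bits $\xi_{y,1}$ for one copy of each original variable. Q.E.D.

### 5.6. Main result

**Theorem 2.** *Fix a device with $\epsilon>0$ and $\overline s\ge12\beta R$. There is a constant $C$ such that, for every partition system of size $N$ and every $T\ge CN^2$, the convex hull of its solutions is an affine image of a face of $\operatorname{conv}\mathbb S_T$. Moreover, linear optimization over $\mathbb S_T$ is strongly NP-hard, even with objective coefficients from a finite set that depends only on the device.*

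*Proof.* Apply Lemmas 5 and 6. The gadgets occupy at most $CN^2$ intervals, and their schedules can be extended by remaining idle. Let $F$ be the sum of their penalties. Then $F\ge0$ on $\mathbb S_T$, and the face on which $F=0$ is the convex hull of the schedules that follow all the gadgets. Lemma 6 gives the first assertion.

The minimum of $F$ is zero exactly when the system has a solution. The penalties come from a finite list and involve disjoint sets of intervals, so the coefficients of $F$ come from a finite set. Q.E.D.

**Corollary 2.** *For a fixed device with $\epsilon>0$ and $\overline s\ge12\beta R$, every linear formulation of $\operatorname{conv}\mathbb S_T$ has size $2^{\Omega(\sqrt T/\log T)}$, and every semidefinite formulation has size $2^{\Omega(T^{1/52})}$. Consequently, a device with $\overline s\ge12\beta R$ has polynomial-size formulations of either type if and only if $\epsilon\le0$.*

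*Proof.* Given a graph, write $y_i+y_i'=1$ for each node and $y_i+y_j+y_{ij}=1$ for each edge. The convex hull of the solutions projects onto the stable set polytope. Theorem 2 accommodates bounded-degree graphs with $\Theta(\sqrt T)$ nodes, and arbitrary graphs with $\Theta(T^{1/4})$ nodes. The bounds follow from Section 2.3, and the last assertion follows from Theorem 1. Q.E.D.

## 6. Standalone operation

### 6.1. Profit maximization

The objectives in Theorem 2 value pumping, generation, and commitment separately. Problem (6) has only one price in each interval. For a battery of sufficient capacity, this restriction does not remove the difficulty.

**Theorem 3.** *Suppose that $\underline p=\underline g=0$ and $R<\overline p+\overline g$. There is a number $s^\star$, depending only on $\overline p,\overline g,\alpha,\beta,R$, such that problem (6) is strongly NP-hard for every fixed device with these parameters and $\overline s\ge s^\star$. The prices, which are unrestricted in sign, can be taken from a finite set that depends only on the device.*

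*Proof.* We construct a second register and apply Lemma 6. The steps are:

- building gadgets that begin and end at the level $\overline p$;
- expressing the penalties of the multipliers in terms of net levels;
- using the losses, through one binding upper SOC limit, to enforce all the binary choices.

The Appendix gives the details. Q.E.D.

### 6.2. Discussion

Theorem 3 makes precise the view of [1] that a combination of features causes the difficulty. Four features are involved, and each is needed. Without mutual exclusivity, without losses, or without SOC limits, problem (6) for a battery reduces to a linear program. Without the ramp limit it is covered by Theorem 1.

The results also bear on modeling practice. Requiring an idle interval between opposite modes restores a compact formulation, by Lemma 1. So does applying the limit $R$ to pumping and generation separately.

The lower bounds concern exact formulations and exact optimization, and the constructions use very small SOC deviations. Corollary 1 shows that a small tolerance on the ramp limit at reversals permits polynomial size.

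## 7. Numerical examples

Consider the operating ranges in Figure 2 of [1], namely $\underline p=0.9$, $\underline g=0.5$, and $\overline p=\overline g=1$. The convex hull has a compact formulation if $R\le1.4$ or $R\ge2$. For every rational $R$ strictly between these values it has none, provided that $\overline s\ge12\beta R$.

Table 1 illustrates the rising multiplier with the smaller values $m=1$ and $k=2$. The parameters are $\underline p=\underline g=0$, $\overline p=\overline g=R=1$, $\alpha=0.8$, $\beta=1.2$, and $\overline s=1.68$. The schedule is feasible for $|y|\le0.2$.

**Table 1.** A schedule that doubles the SOC deviation.

| $t$ | $x_t$ | $s_t$ |
|---|---|---|
| 0 | $0$ | $1.28-2y$ |
| 1 | $-0.2+y$ | $1.04-0.8y$ |
| 2 | $0.8+y$ | $1.68$ |
| 3 | $-0.2+y$ | $1.44+1.2y$ |
| 4 | $0$ | $1.44+1.2y$ |
| 5 | $-1$ | $0.24+1.2y$ |
| 6 | $0$ | $0.24+1.2y$ |
| 7 | $-0.2-y$ | $0$ |
| 8 | $0.8-y$ | $0.64-0.8y$ |
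| 9 | $-0.2-y$ | $0.40-2y$ |
| 10 | $0.8-y$ | $1.04-2.8y$ |
| 11 | $-0.2-y$ | $0.80-4y$ |

At $t=2$ and $t=7$ the SOC does not depend on $y$. The binding ramp limit carries $y$ across these times, which is why the argument of Lemma 1 fails.

## 8. Conclusion and future work

For a lossy device with rational, time-invariant parameters, no inflows, and $\overline s\ge12\beta R$, the convex hull has a compact formulation exactly when the powers allowed at a reversal form a box or the empty set. Every other such device has a strongly NP-hard linear optimization problem. For batteries with zero minimum levels and sufficiently large capacity, prices alone suffice for hardness.

The following questions remain open:

- What is the classification when $\overline s<12\beta R$? We have not optimized the constant.
- Where does the minimum formulation size lie between our lower bound and the bound $2^{O(T)}$ obtained by enumerating modes?
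- What is the complexity of problem (6) when $\epsilon>0$ and the minimum levels are positive?

## Appendix. Proof of Theorem 3

Here $\underline p=\underline g=0$ and $\epsilon>0$. Let $\phi(x)$ be the SOC change at level $x$, equal to $\alpha x$ for $x\ge0$ and to $\beta x$ for $x\le0$. All penalties below involve only $p$ and $g$.

**Neutral penalties.** The *excess* of an affine function in interval $t$ is the sum of its coefficients on $p_t$ and $g_t$. A function is *neutral* if all its excesses are zero. Minimizing a neutral function is an instance of (6).

The slacks of the ramp limits and of $-\overline g\le x_t\le\overline p$ are neutral. A sequence of levels is *pinned* if it is determined by equality in such constraints.

An interval of a gadget is *signed* if one of $p_t$ and $g_t$ vanishes throughout the gadget. Denote that variable by $o_t$. Adding a positive multiple of $o_t$ to a penalty raises its excess in that interval without changing the gadget.

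**Moves and choices.** Let $e\in[0,R)$ be congruent to $\overline p$ modulo $R$. Let $\mathsf D=(\overline p,\overline p-R,\dots,e)$, and let $\mathsf A$ be its reverse. Put

$$y_0=\max\{e-R,-\overline g\}<0,\qquad y_1=\min\{e+R,\overline p\}>0.$$

The sequences $\mathsf D$, $\mathsf A$, $(\mathsf D,y_0)$, and $(y_0,\mathsf A)$ are pinned. Every level in $[0,R]$ is within $R$ of $e$, and every level in $[-R,0]$ is within $R$ of $y_0$.

We use three gadgets that begin and end at $\overline p$:

- The *up* gadget is the single level $\overline p$.
- The *down* gadget goes from $\overline p$ to the largest element of $-\overline g+R\mathbb Z$ not exceeding $\overline p$. It descends in steps of $R$ to $-\overline g$ and returns by the same levels. It stays at $-\overline g$ long enough for its total SOC change to be negative.
- The *choice* gadget is $(\mathsf D,y,\mathsf A)$ with $y\in\{y_0,y_1\}$. Its penalty is given in the last step, and its bit is $\xi=(y-y_0)/(y_1-y_0)$.

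The up and down gadgets are pinned. Put $w=\phi(y_1)-\phi(y_0)$ and $\rho=3w$. Let $H\ge\max\{\rho,\beta R\}$ bound the sum of the absolute SOC changes in each of the three gadgets. These constants do not depend on $\overline s$.

Call $\nu$ admissible if $|\nu-\overline s/2|\le H$. Up and down gadgets move any reference in $[5H,\overline s-5H]$ to within $H$ of any target in that range, feasibly for all $|z|\le2\rho$. This provides the shift and choose operations for large $\overline s$.

For the initial gadget, if $s_0\le\overline s/2$, use $\mathsf A$ followed by up gadgets. Otherwise, use the down gadget without its initial positive levels, lengthening its stay at $-\overline g$ as needed. Both sequences are pinned, can follow $x_0=0$, and can be made to end at an admissible reference.

**Multipliers.** We modify the constructions of Lemma 4, taking $m,k\in\{9n,10n,11n\}$ for a large integer $n$. There are two cases.

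*Case 1: $\Delta(\max J)>0$.* Use the rising construction. Replace its first idle interval by $(\mathsf D,y_0)$ and its last by $(y_0,\mathsf A)$. By (8), $|J'|\ge\ell$, where $\ell=|J^+|-\delta/(2\beta)$.

This number is positive. If $J^+=J$, that follows from (7). Otherwise, $\Delta(\max J)$ is a positive element of $\delta\mathbb Z$, and

$$|J^+|=\frac{\Delta(\max J)}{\alpha+\beta}\ge\frac{\delta}{\alpha+\beta}>\frac{\delta}{2\beta}.$$

*Case 2: $\Delta(\max J)\le0$.* Since $\Delta(R)>0$, we have $\overline p<R$, and $J^-=J$. Use the falling construction, replacing its first idle interval by $\mathsf D$ and its last by $\mathsf A$. Replace its translation and the adjoining idle intervals by a pinned sequence that begins and ends at $\overline p$. Any two pumping levels are within $R$ of each other, so the ramp limits hold at the joins.

We claim that such a sequence can realize every sufficiently large $\tau\in\alpha\epsilon\mathbb Z$, with the SOC staying between its initial and final values. If $R\le\overline g$, then $\epsilon=\overline p$ and we simply repeat $\overline p$. Otherwise, put $q_0=R-\overline g$, so that $\epsilon=\overline p-q_0$. The sequences

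$$(q_0,-\overline g,q_0)\qquad\text{and}\qquad(q_0,-\overline g,q_0,-\overline g,q_0)$$

are pinned. Twice the SOC change of the first, minus that of the second, equals $\alpha q_0$. Rational numbers have finite order modulo $\alpha\overline p$, so boundedly many copies of the two sequences realize $\tau$ modulo $\alpha\overline p$. Placing them in the middle of a long run at $\overline p$ proves the claim.

For large $\overline s$, the argument for (9) now gives $|J'|\ge\ell$, where $\ell=\epsilon/2$.

In both cases, $\ell$ is independent of $\overline s$ and $n$. Restrict $q$ to the middle half of $J'$. Then $q'$ also lies in that middle half, and

$$(\alpha+\beta)\ell/4\le|\Delta(q)|,\ |\Delta(q')|\le\beta R.$$

Choose $n$ with $9n(\alpha+\beta)\ell/4\ge10H$. Then choose $s^\star\ge11n\beta R+10H$, large enough also for the claim in Case 2.

For $\overline s\ge s^\star$, all these schedules are feasible. Their initial SOCs fill an interval of length at least $20H$, and their initial and final SOCs lie in $[9H,\overline s-9H]$. Up and down gadgets can therefore move $[\nu-\rho,\nu+\rho]$ into this interval, and can afterwards restore an admissible reference. This provides the scale operations.

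**The multipliers have neutral penalties.** Let $U$ and $L$ be the intervals at whose ends the SOC is to equal $\overline s$ and $0$, respectively. These conditions imply $x_U\ge0\ge x_{U+1}$ and $x_L\le0\le x_{L+1}$. Together with the binding ramp limits, they fix the signs in both alternating sequences. No conditions on the commitment variables are needed there, and every interval of a multiplier is signed.

In Case 1, the translation has a penalty in $p$ and $g$ alone. Indeed, zero levels are enforced by $p_t+g_t$, and the other levels of each pulse by binding power or ramp limits. Add to this penalty the neutral slacks for the rest of the multiplier, and the term

$$\mu(\overline s-s_U+s_L).$$

This term has excess $\mu(\alpha-\beta)<0$ in the intervals $U+1,\dots,L$, which contain the translation, and zero excess elsewhere. For large $\mu$, all excesses are non-positive. Adding multiples of the $o_t$ raises them to zero.

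In Case 2, first impose the neutral conditions that pin the fixed levels and make the alternating sequences bind. Then $s_{U-1}=s_{L+1}+\tau$. The tightened SOC inequalities [1, (13)–(14)] are $s_{t-1}+\alpha p_t\le\overline s$ and $s_{t-1}-\beta g_t\ge0$. They imply

$$\alpha x_{L+1}\le s_{L+1},\qquad\alpha x_U\le\overline s-s_{U-1}.$$

Hence $\alpha(x_{L+1}+x_U)\le\overline s-\tau$, with equality exactly when $s_L=0$ and $s_U=\overline s$. The slack of this inequality is neutral, so Lemma 2 gives a neutral penalty.

**Enforcing the choices.** Each up, down, initial, and multiplier gadget now has a neutral penalty $f$. For the choice gadget, let $f$ be the neutral penalty that pins $\mathsf D$ and $\mathsf A$. It leaves $y$ free in $[y_0,y_1]$.

Let $\lambda$ be the affine function that agrees with $|y|$ at $y_0$ and $y_1$. By mutual exclusivity, in the interval with level $y$ we have

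$$\lambda(x_t)-p_t-g_t=\lambda(y)-|y|\ge0. \tag{12}$$

Since $y_0<0<y_1$, equality holds only at the two endpoints.

For each of these gadgets, let $f'$ be the sum of $-2o_t$ over its signed intervals. For the choice gadget, also include the left-hand side of (12). By Lemma 2, $Mf+f'$ is a penalty for the desired gadget when $M$ is large, and its excess is $-2$ in every interval. This completes the register.

Apply Lemma 6, and let $F$ be the sum of these penalties. Let $U$ be the last interval in which a multiplier requires $s_U=\overline s$. The sequence ends with a test, so all later intervals are signed. The function

$$F+\frac{2}{\beta-\alpha}(\overline s-s_U)+2\sum_{t>U}o_t$$

is non-negative on $\mathbb S_T$ and has the same zero set as $F$. It is neutral, because $-s_U$ has excess $\beta-\alpha$ in each interval $t\le U$.

It therefore equals $V-\sum_tc_t(g_t-p_t)$ for a computable constant $V$ and prices $c_t$ from a finite set. The optimal value of (6) equals $V$ if and only if the partition system has a solution. Q.E.D.
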